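# One Binding Constraint Is Free, Two Are Not: Minimax Regret for Equitable Encouragement Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who targets encouragements under fairness constraints must estimate both the value of a policy and the disparities it induces. Zhou (2023) bounds regret and constraint violation by the variance of differences between near-optimal policies. We show that no procedure attains this pair of bounds, and we determine the attainable rates up to a logarithmic factor. With one binding constraint, regret converges at the fast rate known from unconstrained learning. With two or more, a slower term is unavoidable, but this term does not depend on the complexity of the policy class. One algorithm attains these rates without knowing the variances, the complexity of the class, or which constraints bind. It does not need strict feasibility. Empirical value maximization can be polynomially slower for every preset constraint slack.

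## 1. Introduction

Many public programs can remind, invite or recommend, while the decision to enroll stays with the individual. A targeting rule is then judged by the outcomes it produces and by how evenly treatment take-up is spread across groups. Zhou (2023) formulates this as maximizing value over randomized encouragement policies subject to $K$ disparity constraints.

The main theorem of that paper, "Variance-based oracle policy regret", concerns a two-stage algorithm. It bounds regret and each constraint violation by the variance of score *differences* over a slice of near-optimal policies. Differences suffice for comparing policies. Feasibility, however, also depends on the *level* of a disparity.

**Example 1 (Renewal reminders).** An agency sends benefit renewal reminders and caps the gap in renewal rates between two groups. Two rules that disagree on few households can be compared very precisely. Whether either rule meets the cap depends on the renewal rates of all households, which $n$ observations reveal only to order $n^{-1/2}$.

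We determine what this uncertainty costs.

1. Regret and violation cannot both be $o(n^{-1/2})$, even with two rules and a strictly feasible constraint. The earlier theorem therefore fails as stated (Proposition 1).
2. A new algorithm satisfies variance-based bounds with the missing level term restored. It also satisfies a sharper regret bound, in which level uncertainty does not appear unless two constraints nearly bind (Theorem 1).
3. For classes of VC dimension $v$, the resulting rates are minimax in $n$, $v$ and $K$, up to one logarithm (Theorem 2).
4. Tuning the slack of the empirical program does not achieve these rates (Proposition 2).

Under the strongest margin condition we consider, and with $v$ and $K$ fixed, the minimax regret is $n^{-1}$ for one constraint and $n^{-3/4}$ for two, up to logarithms. The earlier regret bound is of order $n^{-3/4}$ at best in both cases.

## 2. Related Work

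**Variance-sensitive policy learning.** Zhou (2023) adapts the out-of-sample regularization of Chernozhukov et al. (2019) to the constrained reduction of Agarwal et al. (2018). See also Kitagawa and Tetenov (2018) and Athey and Wager (2021). Our fixed-point arguments follow Bartlett et al. (2005) and Koltchinskii (2006). Our variance moduli are those of Massart and Nédélec (2006), and our first lower-bound family extends their type of hypercube construction.

**Learning under estimated constraints.** Oliveira and Thompson (2017) use convexity to localize sample average approximation with stochastic constraints, a device we also use. They control regret and violation at a common tolerance that includes the level noise. Sun (2021) proves by contiguity that nonrandomized rules cannot be uniformly both feasible and efficient. Proposition 1 is an elementary argument of the same kind for mixtures.

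Fast rates under a single constraint are known in particular models. These include classification with a mass constraint and regular score distributions (Clémençon and Vayatis 2007), and a Lagrangian excess risk with smooth regression functions (Zeng et al. 2024). They also include Neyman–Pearson classification over ordered classes (Kalan and Kpotufe 2024). We allow arbitrary policy classes and bound regret separately from violation. We know of no earlier separation between one and two binding constraints in this setting.

**Validating a family of solutions.** Cotter et al. (2019) and Lam and Qian (2019) build a low-dimensional family of solutions on one sample and check constraints on another. We borrow this design, but validate the objective. Replacing an incumbent only after a significant improvement is familiar from Lepski's method (Lepskii 1991) and the Ladder of Blum and Hardt (2015). Our contribution to the design is the order in which constraint levels are visited, which yields the fast rate.

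## 3. Encouragement model and estimation

We observe i.i.d. copies of $O=(Z,R,T,Y)$. Here $Z=(X,A)$ collects covariates and protected attributes, $R\in\{0,1\}$ is the encouragement, $T\in\{0,1\}$ is the treatment, and $Y$ is the outcome. Let
$$p_r=P(T=1\mid R=r,Z),\quad \mu_t=E[Y\mid T=t,Z],\quad \kappa=p_1-p_0,\quad \tau=\mu_1-\mu_0 .$$

A policy $Q$ is a distribution over a class $\Pi$ of binary rules, and $Q(Z)$ is its probability of encouraging. Under the identification assumptions of Zhou (2023), its value is
$$V(Q)=E[\mu_0+\tau(p_0+\kappa Q(Z))].$$
The planner solves
$$\max_Q\{V(Q):\Delta_k(Q)\le d_k,\ k=1,\dots,K\},$$
where each $\Delta_k$ is affine in $Q$. For an attribute $A_j$ that is uniform on $\{\pm1\}$, half the take-up gap is
$$E[A_jT(Q)]=E[A_j(p_0+\kappa Q(Z))].\tag{1}$$

We assume that a solution $Q^\star$ exists. Let $\mathcal Q$ be the set of mixtures of at most $K+1$ rules. We may take $Q^\star\in\mathcal Q$: Carathéodory's theorem gives a finitely supported solution, and a basic solution of the linear program on that support lies in $\mathcal Q$.

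Write $\theta_0=-V$ and $\theta_k=\Delta_k-d_k$, and define
$$\mathrm{Reg}(Q)=V(Q^\star)-V(Q),\qquad \mathrm{Vio}(Q)=\max_{k\ge1}\theta_k(Q)_+,\qquad h=\max\{\mathrm{Reg},\mathrm{Vio}\}.$$
The function $h$ is convex and nonnegative, and $h(Q^\star)=0$. Its sublevel sets are the near-optimal slices.

**Assumption 1 (Scores).** For $k=0,\dots,K$ there are fixed scores
$$f_k(Q)=(1-Q(Z))f_k^0(O)+Q(Z)f_k^1(O),\qquad |f_k^0|,|f_k^1|\le1,$$
and a known $b\ge0$ such that $|Ef_k(Q)-\theta_k(Q)|\le b$ for all $Q$.

The bound 1 is a normalization. We condition on a separate sample used to fit nuisance functions. For $U\in\{Y,T\}$, the doubly robust score of arm $r$ is
$$\hat m_r(Z)+\mathbb 1\{R=r\}\,(U-\hat m_r(Z))/\hat e_r(Z),$$
where $\hat m_r$ estimates $E[U\mid R=r,Z]$ and $\hat e_r$ estimates $P(R=r\mid Z)$. Under overlap, its bias is at most a constant times the product of the two $L_2$ errors. Thus $b=O(\chi^2)$ if both mean squared errors are at most $\chi^2$. In a trial with known assignment probabilities, $b=0$.

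## 4. Audit: can the variance of differences control fairness?

The theorem of Zhou (2023) asserts that, with probability $1-\delta$, regret and each violation are
$$O\Big(\mathcal I_n(\bar\sigma,\operatorname{conv}\mathcal F)+\bar\sigma\sqrt{\log(3/\delta)/n}+\chi^2\Big).\tag{2}$$
Here $\mathcal F$ is the relevant score class and $\mathcal I_n$ is its entropy integral divided by $\sqrt n$. The quantity $\bar\sigma$ is the largest standard deviation of a score difference on a slice whose radius is the global estimation rate.

**Example 2 (An unknown baseline gap).** Let $A$ be a uniform sign, $R$ a fair coin, and $Y$ binary. Set
$$p_0=\tfrac14+tA,\qquad \kappa=\tau=\tfrac12,\qquad \mu_0=\tfrac14,$$
with $t\in[-1/16,1/16]$ unknown. A policy encourages group $A=1$ with probability $q$ and encourages no one else. The constraint is $E[AT(Q)]=t+q/4\le1/8$, and $V=3/8+q/8$. Hence $q^\star=1/2-4t$ and $h\ge|q-q^\star|/8$.

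**Proposition 1 (Level uncertainty).** *In Example 2, for any procedure using $n$ observations, the average over $t$ of $P_t\{h(\hat Q)\ge 1/(128\sqrt n)\}$ is at least $7/16$.*

In this example the slice in (2) has length $O(n^{-1/2})$, the scores span a finite-dimensional space, and $\chi^2=O(1/n)$. So (2) would give $h(\hat Q)=O(\sqrt{\log n}/n)$, contradicting Proposition 1 at $\delta=1/4$. By Fatou's lemma, the contradiction remains if the constants may depend on $t$.

## 5. Policy Optimization under Estimated Constraints

### 5.1 Ordered validation

The error in the constraint levels at $Q^\star$ is a single vector in $\mathbb R^K$. We try every value of that vector on a grid and compare the resulting policies on fresh data.

Take three independent folds of size $n\ge2$. Let $E_j$ and $\hat s_j^2$ be the sample mean and unbiased sample variance on fold $j$. For $\delta\in(0,1)$, put
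$$x=\log(25K/\delta),\qquad L=x+\log n,\qquad W_j(g;y)=\hat s_j(g)\sqrt{2y/n}+19y/n.$$
A challenger $Q$ *beats* an incumbent $I$ on fold $j$ at level $y$ if
$$E_j[f_0(I)-f_0(Q)]>W_j(f_0(I)-f_0(Q);y).$$

The *depth* of $z\in\{-1,-1+1/n,\dots,1\}^K$ is the number of its coordinates strictly below $\max_kz_k$. List the grid as $z^1,z^2,\dots$ by increasing depth, and within each depth by increasing maximum. The list begins with the diagonal, from tightest to loosest.

> **Algorithm 1 (Ordered validation).**
>
> 1. Form $\mathcal A=\{Q\in\mathcal Q: E_1f_k(Q)\le W_1(f_k(Q);x)+b\text{ for all }k\ge1\}$. If it is empty, return any policy.
> 2. For each $i$, let $Q_i$ minimize $E_1f_0(Q)$ over $Q\in\mathcal A$ subject to $E_1f_k(Q)\le z_k^i$ for all $k\ge1$. Skip infeasible programs.
> 3. Make the first candidate the incumbent. In list order, let $Q_i$ replace the incumbent if it beats it on fold 2 at level $x+3\log i$.
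> 4. Let $\tilde Q$ be the candidate for $z=(1,\dots,1)$. Return $\hat Q=\tilde Q$ if it beats the incumbent on fold 3 at level $x$. Otherwise return the incumbent.

To state the guarantee, let $g_k(Q)=f_k(Q)-f_k(Q^\star)$. Let $\mathcal S$ be the union of the segments from $Q^\star$ to points of $\mathcal Q$, and let $\mathcal S(\epsilon)=\{Q\in\mathcal S:h(Q)\le\epsilon\}$. Define
$$\sigma_k(\epsilon)=\sup_{Q\in\mathcal S(\epsilon)}\operatorname{sd}g_k(Q),$$
$$\psi_k(\epsilon)=E\sup_{Q\in\mathcal S(\epsilon)}|(E_1-E)g_k(Q)|+\sigma_k(\epsilon)\sqrt{x/n}+x/n+b .$$
The level uncertainties, and the number of nearly binding constraints, are
$$\ell_k=\operatorname{sd}(f_k(Q^\star))\sqrt{x/n},\qquad \ell=\max_{k\ge1}\ell_k,\qquad J=\#\{k:d_k-\Delta_k(Q^\star)<3\ell\}.$$
Finally, put $\psi=\max_{k\ge0}\psi_k$, $y=\max\{J,1\}L$, and $\zeta(\epsilon)=\sigma_0(\epsilon)\sqrt{y/n}+y/n$.

**Theorem 1 (Variance-based regret and violation).** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds, and let $0<\epsilon_n\le\bar\epsilon_n$ satisfy $\psi(\epsilon_n)\le c\epsilon_n$ and $\zeta(\bar\epsilon_n)\le c\bar\epsilon_n$. With probability at least $1-\delta$,*
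$$\Delta_k(\hat Q)-d_k\le3\ell_k+C\psi_k(\epsilon_n+\ell)\quad\text{for all }k\ge1,\tag{3}$$
$$\mathrm{Reg}(\hat Q)\le C\psi_0(\epsilon_n+\ell),\tag{4}$$
$$\mathrm{Reg}(\hat Q)\le C\bar\epsilon_n+C\sigma_0(\ell)\sqrt{(J-1)_+L/n}.\tag{5}$$

Bounds (3) and (4) are the valid counterparts of (2). They contain the necessary level term and the usual Bernstein remainder $x/n$. Their slice radius is a fixed point rather than the global rate. They also involve mixtures of at most $2K+2$ rules rather than the whole convex hull. Zhou's slice has an extra restriction on constraints flagged as nearly binding, which changes only constants when those constraints nearly bind at $Q^\star$.

Bound (5) is the main improvement. If $J\le1$, level uncertainty does not enter the regret, even through the slice radius. This covers a one-sided parity constraint, and a two-sided constraint with tolerance at least $3\ell$. If $J\ge2$, the additional term contains no policy-class complexity.

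The reason is that, with one binding constraint, every candidate visited before the correct level is essentially feasible. Every later replacement improves value, up to nuisance bias. With two binding constraints, the possible levels are no longer totally ordered.

**Remark 1 (Computation).** Stopping the list after depth $J_0-1$ requires at most $(3nK)^{J_0}$ programs. This preserves (3) and (4), and preserves (5) whenever $J\le J_0$. If $\hat s_1$ is replaced by 1 in step 1, each program is a linear program over mixtures. Theorem 1 then holds with $\ell_k=\sqrt{x/n}$.

### 5.2 Minimax rates

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(\epsilon)/\sqrt\epsilon$ is nonincreasing. In particular, $\omega(\epsilon)\ge\sqrt\epsilon$ for $\epsilon\le1$.

Let $\mathcal M(v,K,\omega)$ be the set of encouragement problems with these properties:

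- $R$ is a fair coin and $Y$ is binary;
- $\Pi$ has VC dimension at most $v$, where $v\ge1$;
- there are $K$ constraints of the form (1), of either sign, with $|d_k|\le1$;
- for every $\epsilon>0$ and every policy $Q$,
$$h(Q)\le\epsilon\quad\Longrightarrow\quad\|Q(Z)-Q^\star(Z)\|_{2}\le50\,\omega(\epsilon).\tag{6}$$

Condition (6) is a margin condition on the slices, and it bounds the variances that appear in (2). The constant 50 is only a convenience.

For $Kv\le n$, let $\epsilon_n^*$ be the unique solution of $\epsilon=\omega(\epsilon)\sqrt{Kv/n}$. It lies in $[Kv/n,1]$. Define
$$r_n=\epsilon_n^*+\omega(n^{-1/2})\sqrt{\frac{K-1}{n}},\qquad u_n=\epsilon_n^*+n^{-1/2}.$$

**Theorem 2 (Minimax regret and violation).** *Let $Kv\le n$. The constants below are absolute.*

*(i) On every problem in $\mathcal M(v,K,\omega)$, Algorithm 1 with normalized doubly robust scores has $\mathrm{Reg}\le CLr_n$ and $\mathrm{Vio}\le CLu_n$ with probability at least $1-\delta$.*

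*(ii) Suppose $v\ge2\log_2K$ and $\omega(u_n)\le1/(6K)$. Let $\bar r\ge0$ and $0\le\bar u\le1/(8K)$. Suppose a procedure using $3n$ observations has $\mathrm{Reg}\le\bar r$ and $\mathrm{Vio}\le\bar u$ with probability at least $7/8$ on every problem in $\mathcal M(v,K,\omega)$. Then*
$$\bar r\ge cr_n,\qquad \bar u\ge c\epsilon_n^*,\qquad \bar u+\bar r\,\mathbb 1\{K=1\}\ge cn^{-1/2}.$$

Thus tolerating a violation as large as $1/(8K)$ does not improve the regret rate. The regret lower bound also holds under strict feasibility (Remark 2 in the appendix).

The table gives the rates for $\omega(\epsilon)=\min\{1,\epsilon^{\beta/2}\}$ with $0<\beta\le1$, for fixed $K$ and without logarithms. We evaluate (2) favorably, using the entropy of $\Pi$ in place of that of its convex hull.

| Guarantee | Regret | Violation |
|---|---|---|
| Uniform convergence | $(v/n)^{1/2}$ | $(v/n)^{1/2}$ |
| Bound (2), not jointly attainable | $(v/n)^{(2+\beta)/4}$ | $(v/n)^{(2+\beta)/4}$ |
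| Theorem 2, $K=1$ | $(v/n)^{1/(2-\beta)}$ | $(v/n)^{1/(2-\beta)}+n^{-1/2}$ |
| Theorem 2, $K\ge2$ | $(v/n)^{1/(2-\beta)}+n^{-(2+\beta)/4}$ | $(v/n)^{1/(2-\beta)}+n^{-1/2}$ |

### 5.3 Why tuning the slack is not enough

**Proposition 2 (Empirical value maximization is suboptimal).** *Suppose $\omega(0+)=0$, and let $s_n$ be any deterministic real sequence. Consider maximizing empirical value subject to empirical disparity at most $d_1+s_n$, using $n$ observations and doubly robust scores with the true nuisances. For all large $n$, there is a problem in $\mathcal M(1,1,\omega)$ on which, with probability at least $c$, the program is infeasible or its solution has regret at least $c\,\omega(n^{-1/2})n^{-1/2}$. Here $c>0$ is absolute.*

For $\beta=1$ this is $n^{-3/4}$, whereas Algorithm 1 has regret $O(n^{-1}\log n)$ at any fixed confidence level. A sharper analysis of the usual empirical program therefore cannot yield (5).

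## 6. Conclusion

Uncertainty about the level of a disparity puts a floor of order $n^{-1/2}$ under the larger of regret and violation. It need not slow the regret when only one constraint binds. When several bind, it adds a cost that depends on their number and on the local variance.

We have not closed the logarithmic gap in Theorem 2, and we do not claim that the nuisance term $b$ is optimal. It also remains open whether (5) can be attained with a number of programs polynomial in $J$.

## Appendix A. Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences. Suprema are assumed measurable.

### A.1 Preliminaries: cited results

**(F1)** (Maurer and Pontil 2009, Theorems 4 and 10, rescaled.) For fixed $g$ with $|g|\le2$ and any $t>0$, with probability at least $1-5e^{-t}$,
$$|(E_j-E)g|\le W_j(g;t)\le\operatorname{sd}(g)\sqrt{2t/n}+31t/n.$$

**(F2)** (Bousquet 2002.) Suppose all $g$ in a class satisfy $|g|\le16$ and $\operatorname{sd}g\le\sigma$, and let $G=\sup_g|(E_1-E)g|$. With probability at least $1-e^{-x}$, we have $G\le2EG+C(\sigma\sqrt{x/n}+x/n)$.

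**(F3)** (Symmetrization and contraction; Ledoux and Talagrand 1991.) For a class of centered functions bounded by 4, $E\sup_g|(E_1-E)g^2|\le C\,E\sup_g|E_1g|$.

**(F4)** (Haussler 1995.) For $t\le1$, a binary class of VC dimension at most $v$ has $L_2$ covering numbers at most $(C/t)^{Cv}$ at scale $t$, under every probability measure.

**(F5)** (Chernozhukov et al. 2014, Corollary 5.1.) Suppose a class is bounded by 2 and has $L_2$ covering numbers at most $(C/t)^D$ under every probability measure, with $D\ge1$. If $\sup_gEg^2\le\sigma^2\le4$, then
$$E\sup_g|(E_1-E)g|\le C\Big(\sigma\sqrt{D\log(C/\sigma)/n}+D\log(C/\sigma)/n\Big).$$

### A.2 Localization

Suppose $Q\in\mathcal S$ and $h(Q)>\epsilon$. By convexity, $Q^\star+(\epsilon/h(Q))(Q-Q^\star)$ belongs to $\mathcal S(\epsilon)$, and this shrinkage multiplies $g_k$ by $\epsilon/h(Q)$. Hence
$$\operatorname{sd}g_k(Q)\le\sigma_k(\epsilon)\max\{1,h(Q)/\epsilon\}\qquad(Q\in\mathcal S).\tag{7}$$
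For the same reason, each of $\sigma_k,\psi_k,\psi,\zeta$ is nondecreasing and has a nonincreasing ratio to $\epsilon$. Each is therefore subadditive.

Define
$$N_k(Q)=\big|E_1g_k(Q)-\theta_k(Q)+\theta_k(Q^\star)\big|+\hat s_1(g_k(Q))\sqrt{2x/n}.$$

**Lemma 1.** *Fix $\epsilon>0$. With probability at least $1-2(K+1)e^{-x}$, for all $k\ge0$ and $Q\in\mathcal S$,*
$$N_k(Q)\le C\psi_k(\epsilon)\max\{1,h(Q)/\epsilon\}.$$

*Proof.* Since $N_k$ scales linearly under shrinkage toward $Q^\star$, it suffices to consider $Q\in\mathcal S(\epsilon)$. The first term of $N_k$ is at most $C\psi_k(\epsilon)$ by (F2) and Assumption 1.

Write $\bar g=g_k(Q)-Eg_k(Q)$. Then $|\bar g|\le4$ and $\operatorname{sd}(\bar g^2)\le4\sigma_k(\epsilon)$. Applying (F2) and (F3) to the squares gives, uniformly on $\mathcal S(\epsilon)$,
$$\hat s_1(g_k(Q))^2\le2E_1\bar g^2\le2\sigma_k(\epsilon)^2+C\psi_k(\epsilon).$$
Since $x/n\le\psi_k(\epsilon)$, the second term of $N_k$ is also at most $C\psi_k(\epsilon)$. A union bound over $k$ finishes the proof. ∎

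### A.3 Proof of Proposition 1

Let $\lambda=1/(16\lceil\sqrt n\rceil)$. Split the range of $t$ into $2\lceil\sqrt n\rceil$ intervals of length $\lambda$. Pair each $t$ in an odd-numbered interval with $t+\lambda$.

The optima in a pair are $4\lambda$ apart. Success, meaning $h<1/(128\sqrt n)\le\lambda/4$, requires $|\hat q-q^\star|<2\lambda$. So the two success events are disjoint.

The Kullback–Leibler (KL) divergence per observation is at most $\lambda^2/(\frac3{16}\cdot\frac{13}{16})\le7\lambda^2$. By Pinsker's inequality, the two sample laws are within total variation $\sqrt{7/512}<1/8$. The two success probabilities thus average at most $9/16$. Integrating over pairs proves the claim. ∎

### A.4 Proof of Theorem 1

The constants $C$ below do not depend on $c$. We choose $c$ so that each of the finitely many products $Cc$ is at most $1/2$. Then, for nonnegative numbers,
$$H\le a+Cc\max\{\epsilon,H\}\quad\Longrightarrow\quad H\le\max\{\epsilon,2a\}.\tag{8}$$

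Put $\epsilon'=\epsilon_n+6\ell$. We work on the intersection of the following events:

- Lemma 1 holds at $\epsilon_n$ and at $\epsilon'$.
- (F1) holds on fold 1, at level $x$, for each $f_k(Q^\star)$ with $k\ge1$.
- (F1) holds on fold 2, at level $x+3\log i$, for each $f_0(Q_{i'})-f_0(Q_i)$ with $i'<i$.
- (F1) holds on fold 3, at level $x$, for the final comparison.

In the last two events we condition on the earlier folds. The failure probability is at most
$$\Big(4(K+1)+5K+5\sum_i(i-1)i^{-3}+5\Big)e^{-x}\le\delta.$$

Suppose $Q$ challenges $I$ at level $t$, and let $I^+$ be the resulting incumbent. By (F1),
$$Ef_0(I^+)\le Ef_0(I),\tag{9}$$
$$\mathrm{Reg}(I^+)\le\mathrm{Reg}(Q)+2b+C\big(\operatorname{sd}g_0(I^+)+\operatorname{sd}g_0(Q)\big)\sqrt{t/n}+Ct/n.\tag{10}$$
Indeed, a replacement implies $E[f_0(I)-f_0(Q)]>0$. Without a replacement, this expectation is at most twice the width used in the comparison.

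**Step 1: Constraints on $\mathcal A$.** Let $\hat\theta_k=E_1f_k(Q^\star)$ and $D_k=\hat\theta_k-\theta_k(Q^\star)$. Write $w_k=W_1(f_k(Q^\star);x)$. For $k\ge1$,
$$|D_k|\le w_k+b\le\sqrt2\,\ell_k+31x/n+b.\tag{11}$$
In particular, $Q^\star\in\mathcal A$. For every $Q$ we have the identity
$$\theta_k(Q)=E_1f_k(Q)-D_k-\big[E_1g_k(Q)-\theta_k(Q)+\theta_k(Q^\star)\big].\tag{12}$$
Let $Q\in\mathcal A$. The triangle inequality for $\hat s_1$ gives $\theta_k(Q)\le2w_k+2b+N_k(Q)$. Hence, for $\epsilon\in\{\epsilon_n,\epsilon'\}$,
$$\theta_k(Q)\le3\ell_k+C\psi_k(\epsilon)\max\{1,h(Q)/\epsilon\}.\tag{13}$$

**Step 2: Bounds (3) and (4).** Suppose that $Q\in\mathcal A$ satisfies
$$\mathrm{Reg}(Q)\le C\psi_0(\epsilon')\max\{1,h(Q)/\epsilon'\}.\tag{14}$$
Since $\psi(\epsilon')\le c\epsilon'$, inequalities (13) and (14) give $h(Q)\le3\ell+Cc\max\{\epsilon',h(Q)\}$. By (8), $h(Q)\le\epsilon'$.

The policy $\tilde Q$ minimizes $E_1f_0$ over $\mathcal A$, which contains $Q^\star$. So $\mathrm{Reg}(\tilde Q)\le N_0(\tilde Q)$ and (14) holds for $\tilde Q$. Therefore $h(\tilde Q)\le\epsilon'$ and $\mathrm{Reg}(\tilde Q)\le C\psi_0(\epsilon')$.

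Apply (10) and (7) to the final comparison. They show that (14) holds for $\hat Q$, so $h(\hat Q)\le\epsilon'$. Now (3) and (4) follow from (13), (14) and $\psi_k(\epsilon')\le6\psi_k(\epsilon_n+\ell)$.

**Step 3: A grid point that cancels the level errors.** Let $\mathcal B$ be the set of the $J$ nearly binding constraints, and let $j$ maximize $\hat\theta_k$ over $k\ge1$. Write $\lceil\cdot\rceil_n$ for rounding up to the grid. Define
$$z_k^\circ=\begin{cases}\lceil\hat\theta_k\rceil_n&\text{if }j\in\mathcal B\text{ and }k\in\mathcal B,\\ \lceil\hat\theta_j\rceil_n&\text{otherwise.}\end{cases}$$
This point has depth at most $(J-1)_+$. Any such point is specified by its maximum and $(J-1)_+$ coordinate–value pairs. Its list position is thus at most $(3nK)^{\max\{J,1\}}$, and its comparison level is at most $4y$.

Since $\hat\theta_k\le z_k^\circ$ for all $k$, the policy $Q^\star$ is feasible for the program at $z^\circ$. So its solution $Q^\circ$ exists, and $\mathrm{Reg}(Q^\circ)\le N_0(Q^\circ)$.

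We claim that for every $k\ge1$,
$$z_k^\circ-D_k+\theta_k(Q^\star)\le C(x/n+b).\tag{15}$$
If $j,k\in\mathcal B$, the left side is at most $2\theta_k(Q^\star)+1/n\le1/n$. Otherwise it is at most
$$\theta_j(Q^\star)+\theta_k(Q^\star)+D_j-D_k+1/n.$$
In that case $\theta_j(Q^\star)+\theta_k(Q^\star)\le-3\ell$, and (11) gives (15).

For $Q\in\mathcal Q$, write $Q'=(Q+Q^\star)/2$ and $h'(Q)=h(Q')$. By Lemma 1,
$$N_k(Q)=2N_k(Q')\le Cc\max\{\epsilon_n,h'(Q)\}.$$
Combining this with (12) and (15) gives
$$E_1f_k(Q)\le z_k^\circ\ \text{ for all }k\ge1\quad\Longrightarrow\quad\mathrm{Vio}(Q')\le Cc\max\{\epsilon_n,h'(Q)\}.\tag{16}$$
For $Q^\circ$, the regret obeys the same bound, so (8) gives $h'(Q^\circ)\le\epsilon_n$. Hence $\mathrm{Reg}(Q^\circ)\le2\epsilon_n$ and $\operatorname{sd}g_0(Q^\circ)\le2\sigma_0(\epsilon_n)$.

**Step 4: Bound (5).** Let $I$ be the incumbent just after $z^\circ$ is processed. Apply (10), and apply (7) to the midpoint $I'$. For every $t\ge\bar\epsilon_n$,
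$$\mathrm{Reg}(I)\le3\epsilon_n+C\zeta(t)\max\{1,h'(I)/t\}.\tag{17}$$
This also holds if $Q^\circ$ is the first candidate, since then $I=Q^\circ$.

Suppose $J\le1$. Then $z^\circ$ is diagonal, and all earlier grid points are coordinatewise smaller. So (16) applies to $I$. Together with (17) at $t=\bar\epsilon_n$, it gives
$$h'(I)\le2\epsilon_n+Cc\max\{\bar\epsilon_n,h'(I)\}.$$
By (8), $\mathrm{Reg}(I)\le2h'(I)\le8\bar\epsilon_n$.

Suppose $J\ge2$. We use $h'\le h$, inequality (13) at $\epsilon_n$, and (17) at $t=\bar\epsilon_n$. These give
$$h(I)\le3\epsilon_n+3\ell+Cc\max\{\bar\epsilon_n,h(I)\},$$
so $h(I)\le6(\bar\epsilon_n+\ell)$. Apply (17) again with $t=6(\bar\epsilon_n+\ell)$. Subadditivity of $\sigma_0$ yields
$$\mathrm{Reg}(I)\le C\bar\epsilon_n+C\sigma_0(\ell)\sqrt{y/n},\qquad\text{where }y\le2(J-1)L.$$

In both cases, (9) gives $Ef_0(\hat Q)\le Ef_0(I)$. Hence $\mathrm{Reg}(\hat Q)\le\mathrm{Reg}(I)+2b$, which proves (5). ∎

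For Remark 1, note that the proof needs the list only to contain $\tilde Q$ and, for (5), to reach $z^\circ$. If $\hat s_1$ is replaced by 1 in step 1, Hoeffding's inequality gives (11) with $\ell_k=\sqrt{x/n}$. The rest of the proof is unchanged.

### A.5 Proof of Theorem 2(i)

Use the known assignment probability and any fixed $\hat m_r\in[0,1]$. The scores are then unbiased and bounded by 3. Dividing $V$, $\Delta$, $d$ and the scores by 3 gives Assumption 1 with $b=0$. By (6), $\|g_k(Q)\|_2\le C\omega(\epsilon)$ on $\mathcal S(\epsilon)$.

Every member of $\mathcal S$ mixes at most $2K+2$ rules. Approximate each rule using (F4), and approximate the weight vector in $\ell_1$. This gives covering numbers at most $(C/t)^{CKv}$ for $\{g_k(Q):Q\in\mathcal S\}$.

For $\epsilon\ge1/n$ we have $\omega(\epsilon)\ge n^{-1/2}$. So (F5) and $J\le K$ give
$$\psi(\epsilon)+\zeta(\epsilon)\le C\big(\omega(\epsilon)\sqrt{KvL/n}+KvL/n\big).$$
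At $\epsilon=ML\epsilon_n^*$ with $M\ge1$, the right side is at most $C(M^{-1/2}+M^{-1})\epsilon$. We may therefore take $\epsilon_n=\bar\epsilon_n=ML\epsilon_n^*$ for a large absolute $M$.

Finally, $\ell\le\sqrt{x/n}$, so $\sigma_0(\ell)\le Cx^{1/4}\omega(n^{-1/2})$. The regret bound follows from (5). The violation bound follows from (3) and $\psi(\epsilon_n+\ell)\le c(\epsilon_n+\ell)$. ∎

### A.6 Proof of Theorem 2(ii)

**Step 1: A common design.** Fix integers $1\le m\le K$ and $w\ge1$, and a number $\epsilon_0>0$ with $\omega(\epsilon_0)\le1/(6K)$. Put
$$\rho=4\omega(\epsilon_0),\qquad \nu=m^2\rho^2<1/2.$$
Note that $\epsilon_0\le\rho^2/16\le1/(36K^2)$.

Let $X=0$ with probability $1-\nu$. Otherwise, $X=(j,i,s)$ is uniform on $[m]\times[w]\times\{\pm1\}$. The protected attributes $A_1,\dots,A_m,B_1,\dots,B_m$ are independent uniform signs, independent of $X$.

For $j\in[m]$ and $\alpha\in\{\pm1\}^w$, the rule $\pi_{j,\alpha}$ encourages exactly on $\{X=0,A_j=1\}$ and at the points $(j,i,\alpha_i)$. There are $m2^w$ rules. If $w\le\lceil v/2\rceil$, their VC dimension is at most $\lfloor\log_2m\rfloor+w\le v$.

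The laws are indexed by $\xi\in\{\pm1\}^{m\times w}$ and use a parameter $\eta\in(0,1/16]$. We set $\mu_0=1/2$ everywhere, and

- $\tau=0$ and $\kappa=1/2$ at $X=0$;
- $\tau=\eta s\xi_{ji}$, $p_0=1/4$ and $E[\kappa\mid X]=1/2$ at $X=(j,i,s)$.

Both $p_0$ and $\kappa$ will depend only on $(X,B)$.

For a policy $Q$, let $q_j$ be its total weight on the rules $\pi_{j,\cdot}$. Let $t_{ji}$ be its weight on those with $\alpha_i\ne\xi_{ji}$. Define
$$a_{ji}=\sum_\alpha Q\{\pi_{j,\alpha}\}\alpha_i=\xi_{ji}(q_j-2t_{ji}),\qquad \mathrm{err}(Q)=\frac1w\sum_{j,i}t_{ji}\in[0,1].$$
Summing over the points $(j,i,s)$ gives
$$V(Q)=\tfrac12+\tfrac14\eta m\rho^2\,(1-2\,\mathrm{err}(Q)).$$

If $m\ge2$, impose the $m$ constraints
$$E[A_jT(Q)]=(1-\nu)q_j/4\le(1-\nu)/(4m).$$
For every $m\ge1$ we then have
$$q_j\le1/m+8\,\mathrm{Vio}(Q).\tag{18}$$

Let $Q^\star$ be uniform on the $m$ rules $\pi_{j,\xi_{j\cdot}}$. We next add constraints that $Q^\star$ satisfies, in such a way that
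$$\mathrm{Reg}(Q)=\tfrac12\eta m\rho^2\,\mathrm{err}(Q),\qquad\mathrm{Vio}(Q)\ge\epsilon_0\,\mathrm{err}(Q).\tag{19}$$
Constraints are repeated if needed to bring their number to $K$.

**Step 2: Two families.** Let $c_1\in(0,1]$ be a small absolute constant. All Bernoulli parameters below lie in $[1/8,7/8]$, where KL divergence is at most $C$ times the squared difference. Two laws are *neighbors* if their indices differ in one entry.

*Family I (complexity).* Take
$$m=\max\{1,K-1\},\quad w=\lceil v/2\rceil,\quad\epsilon_0=c_1\epsilon_n^*,\quad\eta=\epsilon_0/(m\rho^2).$$
Set $p_0=1/4$ at $X=0$, and $\kappa=1/2-\eta B_1s\xi_{ji}$ at $(j,i,s)$. Then
$$E[B_1T(Q)]=-\epsilon_0/2+\epsilon_0\,\mathrm{err}(Q).$$
Constrain this to be at most $-\epsilon_0/2$. This gives (19), with $\mathrm{Reg}=\epsilon_0\,\mathrm{err}/2$.

Neighbors differ only on a set of covariates of mass $\nu/(mw)$. Since $\rho^2\ge16c_1\omega(\epsilon_n^*)^2$, their sample laws have KL divergence at most
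$$\frac{Cn\nu\eta^2}{mw}=\frac{Cn\epsilon_0^2}{mw\rho^2}\le\frac{Cc_1Kv}{mw}\le Cc_1.$$

*Family II (levels, $K\ge2$).* Take
$$m=\max\{1,\lfloor K/3\rfloor\},\quad w=1,\quad\epsilon_0=c_1/\sqrt n,\quad\eta=\epsilon_0/(\rho\sqrt m),$$
and drop the index $i$. Set
$$\kappa=\frac12+\frac{\epsilon_0}{\rho^2}B_js\ \text{ at }X=(j,s),\qquad p_0=\frac14-\frac{\epsilon_0}{2(1-\nu)}\sum_j\xi_jB_j\ \text{ at }X=0.$$
Then $E[B_jT(Q)]=\tfrac12\epsilon_0(ma_j-\xi_j)$. Impose the $2m$ constraints $\pm E[B_jT(Q)]\le0$. The average of $-\xi_jE[B_jT(Q)]$ over $j$ equals $\epsilon_0\,\mathrm{err}(Q)$, so (19) holds. Moreover,
$$\mathrm{Reg}(Q)=\tfrac12\epsilon_0\rho\sqrt m\,\mathrm{err}(Q)\ge2c_1^{3/2}\omega(n^{-1/2})\sqrt{m/n}\;\mathrm{err}(Q),$$
and $m\ge K/5$. The sample laws of neighbors have KL divergence at most $Cn(\epsilon_0^2+\nu\eta^2/m)\le Cc_1^2$.

By Pinsker's inequality, we can fix $c_1$ so that in both families the sample laws of neighbors are within total variation $1/16$.

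**Step 3: Both families satisfy (6).** Let $h(Q)\le\epsilon\le1$. By (18),
$$\sum_j(q_j-1/m)^2=\sum_jq_j^2-1/m\le8\epsilon.$$
At $X=0$ we have $Q-Q^\star=\frac12\sum_j(q_j-1/m)A_j$. This contributes at most $2\epsilon$ to the squared distance.

At the two points $(j,i,\pm1)$, the differences are $t_{ji}$ and $q_j-1/m-t_{ji}$. Their squares sum to at most $3t_{ji}^2+2(q_j-1/m)^2$. Also, $t_{ji}^2\le t_{ji}(1/m+8\epsilon)$. Each point has mass $\nu/(2mw)$, so
$$\|Q-Q^\star\|_2^2\le12\epsilon+\tfrac32\rho^2\,\mathrm{err}(Q).$$
By (19) and the definition of a modulus,
$$\rho^2\,\mathrm{err}(Q)\le16\,\omega(\epsilon_0)^2\min\{1,\epsilon/\epsilon_0\}\le16\,\omega(\epsilon)^2.$$
Hence $\|Q-Q^\star\|_2\le6\omega(\epsilon)$. For $\epsilon>1$ this bound is trivial.

**Step 4: Testing.** Draw $\xi$ uniformly. Let $\hat a_{ji}$ be $a_{ji}(\hat Q)$ clipped to $[-2/m,2/m]$, which is a function of $\hat Q$ alone. Put
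$$S=\frac1w\sum_{j,i}\xi_{ji}\hat a_{ji}\in[-2,2].$$
Pairing neighbors gives $E[\xi_{ji}\hat a_{ji}]\le(2/m)/16$, so $ES\le1/8$.

On the procedure's success event, (18) and $\bar u\le1/(8K)$ give $q_j\le2/m$. No clipping occurs there, so $S=1-2\,\mathrm{err}(\hat Q)$.

Suppose that $\bar r<\eta m\rho^2/8$ or $\bar u<\epsilon_0/4$. By (19), success then forces $\mathrm{err}(\hat Q)<1/4$. This gives $ES\ge\frac78\cdot\frac12-\frac18\cdot2=\frac3{16}$, a contradiction.

Family I therefore gives $\bar r\ge c\epsilon_n^*$ and $\bar u\ge c\epsilon_n^*$. For $K\ge2$, Family II gives $\bar r\ge c\,\omega(n^{-1/2})\sqrt{K/n}$ and $\bar u\ge c/\sqrt n$.

For $K=1$, Example 2 belongs to the class, because $\|Q-Q^\star\|_2\le6h(Q)$ there. Proposition 1 with $3n$ observations gives $\bar r+\bar u\ge c/\sqrt n$. ∎

**Remark 2 (Strict feasibility).** The regret lower bound persists when some rule satisfies every constraint with slack $1/9$, provided we allow VC dimension $v+1$ and assume $4\bar u+16\bar r\le1/(8K)$.

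To see this, take either family, give its population mass $1/2$, and halve each $d_k$. Add a stratum of mass $1/2$ with $p_0=1/4$, $\kappa=1/2$, $\mu_0=3/4$ and $\tau=-1/2$. Give each constraint its own attribute. It equals that constraint's signed attribute on the old population, and a common uniform sign on the new stratum.

The old rules do not encourage in the new stratum. Add one rule $\pi_*$ that encourages only there, when the common sign is $-1$. Then $Q^\star$ remains optimal, $\mathrm{Reg}(\pi_*)\ge1/16$, and $-1/4\le\theta_k(\pi_*)\le-1/9$ for all $k\ge1$.

Suppose $(1-t)Q+t\pi_*$ has regret at most $\bar r\le1/32$ and violation at most $\bar u$, where $Q$ mixes old rules. Then $t\le16\bar r\le1/2$. In the old problem, $Q$ has regret at most $4\bar r$ and violation at most $4\bar u+16\bar r$.

For $\epsilon\le1/32$ this verifies (6), with radius $16\epsilon+6\omega(20\epsilon)\le50\omega(\epsilon)$. For larger $\epsilon$, (6) is trivial. Samples from the new problem can be simulated from samples of the old one, so Step 4 applies.

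### A.7 Proof of Proposition 2

*Case $s_n\ge10/\sqrt n$.* Use the laws of Family II with $m=1$, $c_1=1$ and $\xi=-1$. Keep only the constraint $E[B_1T(Q)]\le0$. Its violation equals $\epsilon_0\,\mathrm{err}(Q)$. So Step 3 of Section A.6 places this problem in $\mathcal M(1,1,\omega)$ once $\omega(n^{-1/2})\le1/6$.

The wrong rule has disparity $n^{-1/2}$, and its disparity score is bounded by 2. By Chebyshev's inequality, it is empirically feasible with probability at least $1-4/81$. Its regret is $\rho/(2\sqrt n)$.

The difference between the value scores of the two rules is bounded. Its variance is at least $\frac{63}{64}\rho^2$, because $P(X\ne0)=\rho^2$ and $E[Y\mid R,Z]\in[7/16,9/16]$. Since $n\rho^2\ge16\sqrt n\to\infty$, the Lindeberg central limit theorem applies. For large $n$, the wrong rule thus has strictly larger empirical value with probability at least $1/4$.

The program therefore returns the wrong rule with probability at least $1/4-4/81>1/5$. The resulting regret is $2\omega(n^{-1/2})n^{-1/2}$.

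*Case $s_n<10/\sqrt n$.* Use Example 2 with $t=0$, and let $q_n=1/2-n^{-1/2}$. The disparity score at $q_n$ is bounded, has mean $d_1-1/(4\sqrt n)$, and has variance bounded away from zero. By the central limit theorem, its sample mean exceeds $d_1+10/\sqrt n$ with probability bounded below by an absolute constant.

The empirical disparity is affine in $q$, and its slope tends to $1/4$ in probability. So, with probability bounded below, every $q\ge q_n$ is empirically infeasible. Any solution then has regret at least $1/(8\sqrt n)\ge\omega(n^{-1/2})/(8\sqrt n)$. ∎
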